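# The Exact Quantum Query Complexity of Nested Value-at-Risk Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many quantum queries to a black-box cash flow $\psi$ are needed to estimate the value-at-risk (VaR) of the loss $X=\mathbb E[\psi(Y,Z)|Y]$. Suppose that the conditional variance is at most $\sigma^2$, that $X$ has a bounded third moment, and that, up to discretization, $X$ has a positive $\beta$-Hölder density at the VaR, with $\beta\in(0,1]$. The worst-case cost of a root mean square error $\varepsilon$ is then asymptotic to $\frac{\pi\sigma}{2(1+\beta)}\varepsilon^{-1}|\ln\varepsilon|$. It is attained by a stochastic approximation scheme driven by a quantum walk that holds all levels in superposition. Under the same assumptions, the expected shortfall (ES) has a cost of exact order $\varepsilon^{-1}$. For bounded cash flows, with losses in the middle half of their range, we also find the optimal error, up to absolute constants, for every continuous affine functional on every compact convex class of loss laws.

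**Keywords.** Value-at-risk; expected shortfall; nested simulation; stochastic approximation; quantum query complexity.

## 1 Introduction

Let $Y$ and $Z$ be independent risk factors, observed before and after a risk horizon, and let $\psi(Y,Z)$ be a cash flow. The loss, its VaR and its ES at level $\alpha\in(0,1)$ are

$$\boxed{X=\mathbb E[\psi(Y,Z)|Y]=\Psi(Y),\qquad \xi_\star=\min\{\xi:F(\xi)\ge\alpha\},\qquad \chi_\star=V(\xi_\star)=\min V,}$$

where $F$ is the distribution function of $X$ and $V(\xi)=\xi+\mathbb E[(X-\xi)^+]/(1-\alpha)$ [17].

When $\Psi$ is explicit, stochastic approximation reaches a root mean square error $\varepsilon$ at cost $O(\varepsilon^{-2})$ [3]. Otherwise the simulation is nested. The multilevel algorithm of Crépey, Frikha and Louzi [8] then costs $O(\varepsilon^{-5/2})$ at best for the VaR and $O(\varepsilon^{-2}|\ln\varepsilon|^2)$ for the ES. Adaptive inner sampling gives $O(\varepsilon^{-2}|\ln\varepsilon|^2)$ for loss probabilities [11] and $O(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$ for the VaR recursion [9]. These bounds raise two questions. What does nesting really cost? Is the VaR intrinsically harder than the ES?

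We answer both when the cash flow can be evaluated in superposition. Quantum risk estimation without nesting goes back to Woerner and Egger [20]. Stamatopoulos et al. [18] treat the nested VaR, at a cost that is essentially the product of an inner and an outer inverse precision. Blanchet et al. [6] and Sun et al. [19] reach $\varepsilon^{-1}$ times a power of $|\ln\varepsilon|$ for nested expectations with Lipschitz outer functions. This excludes the Heaviside function that defines the VaR. We know of no earlier sharp rate for the nested VaR in the quantum model.

Our results are as follows.

- Under Assumption 2.1, the optimal cost for the VaR is asymptotic to $\frac{\pi\sigma}{2(1+\beta)}\varepsilon^{-1}|\ln\varepsilon|$. The constant involves neither $\alpha$ nor the value of the density (Theorem 2.2).
- Under the same assumption, the ES costs $\Theta(\varepsilon^{-1})$, so the VaR is strictly harder (Theorem 2.2).
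- For bounded cash flows, with losses in the middle half of their range, the optimal error for a nested expectation is governed by a trace norm of divided differences (Theorem 6.2). For classical results on individual convex penalties, see [15].

These are worst-case statements about the number of queries. We do not count elementary gates, and the remainder terms in the VaR bound decay slowly.

The walk builds on the phase oracle of Kothari and O'Donnell [13]. The idea of paying only the average cost of an inner routine is developed in [4]. We also use optimal phase estimation [7], the bandwidth argument of [12], purified random oracles [2, 21], the hybrid argument [5], the adversary theorem [14], and the duality method of [10, 16].

Section 2 states the main theorem. Sections 3 and 4 construct the VaR algorithm, and Section 5 proves the lower bounds. Section 6 treats the ES and general functionals. Section 7 returns to the swap of [8].

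## 2 Quantum Simulation Approach

A *grid* consists of finite probability spaces $(\mathcal Y,p)$ and $(\mathcal Z,q)$, carrying $Y$ and $Z$, and a finite set $\mathcal V\subset\mathbb R$. The algorithm knows the grid but not the cash flow $\psi:\mathcal Y\times\mathcal Z\to\mathcal V$. No bound below depends on the size of the grid.

The algorithm acts on $L^2(p\otimes q)\otimes\mathbb C^d$, for any $d$ it chooses. The constant function $\mathbf 1$ is the state $\sum\sqrt{p_yq_z}|y,z\rangle$. Unitaries and measurements that do not involve $\psi$ are free.

A *query* is the multiplication by $G(\psi(y,z))$, where the algorithm chooses a map $G$ from $\mathcal V$ to the unitary $d\times d$ matrices. It thus computes a cash flow, uses it and erases it. The usual bit oracle is one query, and any query can be made with two calls to that oracle. Measurements can be deferred to the end without changing the number of queries.

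Fix $\sigma>0$, $\beta\in(0,1]$ and $\Lambda\ge1$. For a budget $T$, let $\mathcal M_T$ be the set of cash flows that satisfy the following.

**Assumption 2.1.**

(i) $\operatorname{Var}(\psi(Y,Z)|Y)\le\sigma^2$ and $\mathbb E|X|^3\le\Lambda$.

(ii) For some $f\in[1/\Lambda,\Lambda]$,
$$|F(\xi_\star+x)-\alpha-fx|\le\Lambda|x|^{1+\beta}+1/T,\qquad x\in\mathbb R.$$

For $\Lambda$ large, (ii) holds for any fine enough discretization of a law with a positive $\beta$-Hölder density near its VaR. The term $1/T$ allows for the discretization.

Define
$$\mathcal R_T^{\rm VaR}=\sup_{\text{grids}}\ \inf_{\text{algorithms}}\ \sup_{\psi\in\mathcal M_T}\|\hat\xi-\xi_\star\|_2,$$
where the algorithms make at most $T$ queries on every run. Let $\mathrm{Cost}^{\rm VaR}(\varepsilon)=\min\{T:\mathcal R^{\rm VaR}_T\le\varepsilon\}$. Define $\mathcal R_T^{\rm ES}$ and $\mathrm{Cost}^{\rm ES}$ in the same way.

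**Theorem 2.2.** *There is $\Lambda_0(\alpha,\beta,\sigma)$ such that, for $\Lambda\ge\Lambda_0$ and as $T\to\infty$,*

$$\boxed{\mathcal R_T^{\rm VaR}\sim\frac{\pi\sigma}{2(1+\beta)}\,\frac{\ln T}{T},\qquad \mathcal R_T^{\rm ES}\asymp\frac1T.}$$

*The upper bounds hold for every $\Lambda$. The lower bounds already hold for cash flows with values in $\{-\sigma,\sigma\}$.*

By rescaling, we take $\sigma=1$ in the proofs. Constants $C$ depend only on $\alpha,\beta,\Lambda$. By (i), $|\xi_\star|+|\chi_\star|\le C$. We write $[x]_K$ for the projection of $x$ on $[-K,K]$, and $S_1,S_2,S_3$ for the Pauli matrices, with $S_3=\operatorname{diag}(1,-1)$.

## 3 Multilevel Quantum Walk

### 3.1 Construction

Given a threshold $\xi$ and a large integer $n\le T$, set
$$\delta=n^{-\frac1{1+\beta}},\quad \ell=\ln\frac1\delta,\quad \epsilon_n=\frac\ell n,\quad \omega=\ell^{3/4},\quad K=\frac n\omega,\quad N=n^2.$$
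Let $a=[\psi]_K-\xi$ and $x=x(Y)=\mathbb E[a|Y]$.

The levels are the scales $t_k=(k-\frac12)\pi\delta$, $1\le k\le N$. The partial fraction expansion of $\tanh$ gives, uniformly in $r\in\mathbb R$,
$$w_N(r):=\sum_{k=1}^N\frac{2\delta}{r^2+t_k^2}=w(r)+O(1/n),\qquad w(r):=\frac{\tanh(r/\delta)}r.\tag{3.1}$$
This expansion of a smoothed sign function plays the role of the multilevel telescopic sum.

We work in
$$\mathcal H=\mathbb Ce\oplus\big(L^2(p\otimes q)\otimes\mathbb C^N\otimes\mathbb C^2\big)\subset L^2(p\otimes q)\otimes\mathbb C^{1+2N},\qquad e=\mathbf 1\otimes|0\rangle.$$
Put $A=0\oplus(a\otimes I\otimes S_3)$, and let $P$ be the orthogonal projection $1\oplus(\mathbb E[\,\cdot\,|Y]\otimes I\otimes I)$. On the range of $P$, define
$$B=\begin{pmatrix}(2\alpha-1)/\omega&b^*\\ b&I\otimes\operatorname{diag}(t_k)\otimes S_1\end{pmatrix},\qquad b=\sqrt{\frac{2\delta}\omega}\ \sum_{k=1}^N\mathbf 1\otimes|k\rangle\otimes\binom01.$$
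With the Cayley transform $\mathcal C(H)=(I+iH)(I-iH)^{-1}$, the walk is the unitary

$$\boxed{U=\big(\mathcal C(B)P-(I-P)\big)\,\mathcal C(A).}$$

The right factor is one query. The left factor does not involve $\psi$. It depends on $p$ and $q$ only through the projections $\mathbb E[\,\cdot\,|Y]$ and $\mathbb E$, so it needs $O(1)$ calls to the circuits that prepare $Y$ and $Z$ and to their inverses.

### 3.2 Spectral Analysis

**Lemma 3.1.** *For real $\lambda$ with $|\lambda|\,\|A\|<1$, let $A_\lambda=(A-\lambda)(I+\lambda A)^{-1}$, and let $H_\lambda=PA_\lambda P+B$ act on the range of $P$. Then*
$$\ker\big(U-e^{2i\arctan\lambda}\big)=(I-iA_\lambda)\ker H_\lambda.$$

*Proof.* We have $e^{-2i\arctan\lambda}\mathcal C(A)=\mathcal C(A_\lambda)$. Write a vector as $(I-iA_\lambda)u$. Its eigenvalue equation becomes
$$\big(\mathcal C(B)P-(I-P)\big)(I+iA_\lambda)u=(I-iA_\lambda)u.$$
The component along $I-P$ says that $Pu=u$. The component along $P$ then says that
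$$(I+iB)(u+iPA_\lambda u)=(I-iB)(u-iPA_\lambda u),$$
which is $H_\lambda u=0$. ∎

In the next three statements, $M$ is fixed and $n\to\infty$. All estimates are uniform over grids, $T\ge n$, $\psi\in\mathcal M_T$, and thresholds satisfying
$$|\xi-\xi_\star|\le M\epsilon_n.\tag{3.2}$$

**Lemma 3.2.** *There is $\kappa\in[1,2]$, depending on $\psi$ and $n$ but not on $\xi$, such that*
$$2\alpha-1+\mathbb E[xw_N(x)]=2f(\xi_\star-\xi)+o(\epsilon_n),\qquad \mathbb E[(1+a^2)w_N(x)]\sim\frac{4f\ell}\kappa.$$

*Proof.* Let $\bar X=\mathbb E[[\psi]_K|Y]$. If $|X|\le K/2$, then
$$|\bar X-X|\le\mathbb E\big[(|\psi-X|-K/2)^+\big|Y\big]\le\frac1{2K}.$$
If $\pm X>K/2$, monotonicity gives $\pm\bar X\ge K/2-1/(2K)$. Hence $F(r-1/K)\le\mathbb P(\bar X\le r)\le F(r+1/K)$ for $|r|\le K/4$. With Assumption 2.1(ii) and (3.2), this yields
$$\mathbb P(x\le r)=\alpha+f(\xi-\xi_\star+r)+O(|r|^{1+\beta}+1/K),\qquad r\in\mathbb R,\tag{3.3}$$
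the estimate being trivial for $|r|\ge1$. Since $\mathbb E[a^2]\le C$, (3.1) lets us replace $w_N$ by $w$ in both expectations, with error $O(1/n)$.

First, by (3.3),
$$\mathbb E\tanh(x/\delta)=1-\int_{\mathbb R}\frac{\mathbb P(x\le\delta r)}{\cosh^2r}\,dr=1-2\alpha+2f(\xi_\star-\xi)+O(\delta^{1+\beta}+1/K),$$
and the remainder is $o(\epsilon_n)$.

Next, $w$ is even and decreasing on $\mathbb R_+$, with $w(r)\le\min(1/\delta,1/r)$ there. By (3.3), $\mathbb P(|x|\le r)=2fr+O(r^{1+\beta}+1/K)$. As $K\delta\to\infty$, splitting the following integral at $r=1$ gives
$$\mathbb E[w(x)]=-\int_0^\infty w'(r)\,\mathbb P(|x|\le r)\,dr=2f\int_0^1w+O(1)=2f\ell+O(1).$$

Write $\mathbb E[a^2|Y]=x^2+v(Y)$, where $0\le v\le1$. We have $\mathbb E[x^2w(x)]\le\mathbb E|x|\le C$. Define $\kappa$ as the value at $\xi=\xi_\star$ of
$$\frac{2\,\mathbb E[w(x)]}{\mathbb E[(1+v(Y))w(x)]}.$$
Since $|(\ln w)'|\le C/\delta$ and $\epsilon_n=o(\delta)$, this ratio is $\kappa+o(1)$ throughout (3.2). The second claim follows. ∎

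**Proposition 3.3.** *Let $\Delta=\sqrt\ell/n$. For large $n$, $U$ has exactly one eigenvalue $e^{iE}$, counted with multiplicity, such that $|\tan(E/2)|\le\Delta$. Its phase $E_\star$ and unit eigenvector $v_\star$ satisfy*

$$\boxed{\ell E_\star=\kappa(\xi_\star-\xi)+o(\epsilon_n),}\qquad|\langle e,v_\star\rangle|^2\asymp\ell^{-1/4}.$$

*Proof.* Let $|\lambda|\le\Delta$. Then $|\lambda|\|A\|\le2\Delta K=2\ell^{-1/4}$.

The compression $H'_\lambda$ of $H_\lambda$ to the orthogonal complement of $e$ is the direct sum, over $(y,k)$, of the blocks
$$h_{y,k}(\lambda)=x(y)S_3+t_kS_1-\lambda\operatorname{diag}(s_+,s_-),\qquad s_\pm=\mathbb E\Big[\frac{1+a^2}{1\pm\lambda a}\Big|Y=y\Big].$$
We have $h_{y,k}(0)^2=(x^2+t_k^2)I$. The last term of the block has norm at most
$$2\Delta(2+x^2)\le4\Delta+4\Delta K|x|=o\big((x^2+t_k^2)^{1/2}\big).$$
So the blocks are invertible and, uniformly in $y$, $k$ and $\lambda$,
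$$\Big\|h_{y,k}(\lambda)^{-1}\binom01\Big\|^2\sim\frac1{x^2+t_k^2}.\tag{3.4}$$

Set $u_\lambda=e-(H'_\lambda)^{-1}b$. Then $H_\lambda u_\lambda=d(\lambda)e$, where
$$d(\lambda)=\frac{2\alpha-1}\omega-\lambda-\langle b,(H'_\lambda)^{-1}b\rangle.$$
The kernel of $H_\lambda$ is spanned by $u_\lambda$ if $d(\lambda)=0$, and is trivial otherwise.

The lower right entry of $h_{y,k}(0)^{-1}$ is $-x/(x^2+t_k^2)$. Lemma 3.2 therefore gives
$$\omega d(0)=2\alpha-1+\mathbb E[xw_N(x)]=2f(\xi_\star-\xi)+o(\epsilon_n).$$
Moreover $d(\lambda)=\langle u_\lambda,H_\lambda u_\lambda\rangle$ and $\partial_\lambda u_\lambda\perp e$. Hence, by (3.4) and Lemma 3.2,
$$-d'(\lambda)=\Big\langle u_\lambda,\frac{I+A^2}{(I+\lambda A)^2}u_\lambda\Big\rangle\sim1+\frac{\mathbb E[(1+a^2)w_N(x)]}\omega\sim\frac{4f\ell}{\kappa\omega}.$$
It follows that $d$ has exactly one zero in $[-\Delta,\Delta]$, namely
$$\lambda_\star=\frac{\kappa(\xi_\star-\xi)}{2\ell}+o(1/n).$$
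By Lemma 3.1, $E_\star=2\arctan\lambda_\star$, with eigenvector $v=(I-iA_{\lambda_\star})u_{\lambda_\star}$.

Finally, $I+A_\lambda^2=(1+\lambda^2)(I+A^2)(I+\lambda A)^{-2}$. Thus $\|v\|^2=(1+\lambda_\star^2)|d'(\lambda_\star)|$, while $|\langle e,v\rangle|^2=1+\lambda_\star^2$. The squared overlap is $1/|d'(\lambda_\star)|\asymp\ell^{-1/4}$. ∎

## 4 Stochastic Approximation of the VaR

### 4.1 Reading the Phase

**Lemma 4.1.** *For every $m\ge1$, there is a routine $\mathsf Q(n,m,\xi)$ that always makes at most $m+o(n)$ queries. Under (3.2), its output is within $o(1)$ in total variation of a random variable $D$ such that*
$$\|D-\kappa(\xi_\star-\xi)\|_2\le\frac{\pi\ell}{2m}+o(\epsilon_n).$$
*The remainders do not depend on $m$.*

*Proof. Step 1: preparing $v_\star$.* Let $J=\lceil n\ell^{-1/3}\rceil$. Put a counter $j$ in the uniform superposition of $0,\dots,J-1$, apply $U^j$ to $e$, and test whether the counter is still in that superposition. With $\Pi=J^{-1}\sum_{j<J}U^j$, the test succeeds with probability $\|\Pi e\|^2$ and leaves the state $\Pi e/\|\Pi e\|$.

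As $JE_\star\to0$, $\Pi$ multiplies $v_\star$ by $1+o(1)$. It multiplies every other eigenvector by a factor of modulus at most $1/(J|\sin(E/2)|)\le2\ell^{-1/6}$. This is negligible against $|\langle e,v_\star\rangle|\asymp\ell^{-1/8}$.

A success therefore has probability of order $\ell^{-1/4}$, and leaves $v_\star$ up to a phase and an error $o(1)$. We allow $\lceil\ell^{3/10}\rceil$ attempts. They cost $o(n)$ queries in total. They all fail with probability $o(1)$, in which case we output $0$.

*Step 2: phase estimation.* Suppose that the state is exactly $v_\star$, and let $Q=2m+2$. As in [7], prepare a counter with amplitudes $c_j=(m+1)^{-1/2}\cos(\pi j/Q)$, $|j|\le m$, and apply $U^j$. This takes $m$ queries, because a single query can apply $\mathcal C(A)$, its inverse or the identity according to the counter.

A Fourier measurement of the counter returns $\hat E\in(2\pi/Q)\{0,\dots,Q-1\}$ with probability $Q^{-1}|\sum_jc_je^{ij(E_\star-\hat E)}|^2$. Hence
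$$\mathbb Ee^{i(\hat E-E_\star)}=\sum_jc_jc_{j+1}=\cos\frac\pi Q,\qquad \mathbb E|e^{i\hat E}-e^{iE_\star}|^2\le\frac{\pi^2}{Q^2}.$$
Output $D=\ell\sin\hat E$ and apply Proposition 3.3. ∎

### 4.2 Convergence Analysis

Fix a number of steps $L$ and write $\bar\epsilon_k=\epsilon_{2^k}$. For $k_0\le k<L$, iterate

$$\boxed{\xi_{k+1}=\xi_k+\tfrac23\,[D_k]_{40\bar\epsilon_k},}$$

where $D_k$ is the median of $32(L-k)+1$ independent outputs of $\mathsf Q(2^k,2^k,\xi_k)$.

**Proposition 4.2.** *Let $k_0$ be a large enough constant and $2^{k_0}<2^L\le T$. With a suitable initialization, the scheme makes at most $C2^L$ queries, $|\xi_L|\le C$, and $\|\xi_L-\xi_\star\|_4\le C\bar\epsilon_L$ on $\mathcal M_T$.*

*Proof.* Put $r=\bar\epsilon_{k_0}$. For $k_0$ large, Assumption 2.1(ii) gives $\pm(F(\xi_\star\pm r)-\alpha)\ge r/(2\Lambda)$. A constant number of classical inner samples approximates $X$ within $r$, except with probability $r/(4\Lambda)$. Let $\xi_{k_0}$ be the empirical $\alpha$-quantile of $CL$ such approximations, projected on the known range of $\xi_\star$. By Hoeffding's inequality, $|\xi_{k_0}-\xi_\star|\le2r$ except with probability $16^{-L}$.

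Note that $\frac12\le\bar\epsilon_{k+1}/\bar\epsilon_k\le\frac34$. Suppose that $|\xi_k-\xi_\star|\le20\bar\epsilon_k$. By Lemma 4.1, each output is within $5\bar\epsilon_k$ of $\kappa(\xi_\star-\xi_k)$ with probability at least $3/4$. The same holds for the projected median, except with probability $e^{-4(L-k)}$. In that case, since $|1-\frac23\kappa|\le\frac13$,
$$|\xi_{k+1}-\xi_\star|\le\tfrac{20}3\bar\epsilon_k+\tfrac{10}3\bar\epsilon_k\le20\bar\epsilon_{k+1}.$$

If the first failure occurs at step $k$, the projections ensure that $|\xi_L-\xi_\star|\le C\bar\epsilon_k\le C2^{L-k}\bar\epsilon_L$. They also ensure that $|\xi_L|\le C$ in all cases. Therefore
$$\mathbb E|\xi_L-\xi_\star|^4\le C16^{-L}+C\bar\epsilon_L^4\sum_{j\ge0}(16e^{-4})^j\le C\bar\epsilon_L^4.$$
The number of queries is at most $CL+C\sum_{k<L}(L-k)2^k\le C2^L$. ∎

### 4.3 Complexity Analysis

Proposition 4.2 gives the right order. One more step, with a calibrated gain, gives the constant.

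*Proof of the VaR upper bound in Theorem 2.2.* Fix a small $\eta>0$ and a large $M$, and write $\epsilon=\epsilon_T$. With at most $\eta T$ queries, Proposition 4.2 provides $\xi$ such that $\|\xi-\xi_\star\|_4\le C\epsilon/\eta$. Then run
$$D'=\mathsf Q(T,\lfloor\eta T\rfloor,\xi-M^3\epsilon),\qquad D=\mathsf Q(T,\lfloor(1-3\eta)T\rfloor,\xi).$$
Let $\hat\kappa$ be the projection of $D'/(M^3\epsilon)$ on $[1,2]$, and return
$$\hat\xi=\xi+[D/\hat\kappa]_{M\epsilon}.$$
For large $T$, the total cost is at most $T$.

If $|\xi-\xi_\star|>M\epsilon$, then $|\hat\xi-\xi_\star|\le2|\xi-\xi_\star|$. This event contributes at most $C\epsilon^2/(\eta^4M^2)$ to the mean square error.

Now condition on a value of $\xi$ with $|\xi-\xi_\star|\le M\epsilon$. The error is at most $2M\epsilon$. Replacing the two outputs by the variables of Lemma 4.1 thus changes its mean square by $o(\epsilon^2)$. Both runs have the same $\kappa$, so
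$$\|\hat\kappa-\kappa\|_2\le\frac2{M^2}+\frac C{\eta M^3},\qquad |\hat\xi-\xi_\star|\le|D-\kappa(\xi_\star-\xi)|+M\epsilon|\hat\kappa-\kappa|.$$
Combining the two cases,
$$\limsup_{T\to\infty}\frac{\mathcal R^{\rm VaR}_T}{\epsilon_T}\le\frac\pi{2(1-3\eta)}+\frac C{\eta^2M}.$$
Let $M\to\infty$, then $\eta\to0$, and recall that $\epsilon_T=\ln T/((1+\beta)T)$. ∎

## 5 Optimality

The lower bound biases the sign of each loss of size $r$ by about $\theta/r$. Every dyadic range of $r$ then moves the VaR by a multiple of $\theta$, and these displacements add up. Their effects on a query lie in orthogonal blocks and do not add up.

We first recall the argument of [12] in the form that we need.

**Lemma 5.1.** *For every $\eta>0$, there is a probability density $\varpi$ with finite variance and the following property. Let $\Phi(t)$ be a finite sum $\sum_{|\lambda|\le1}e^{i\lambda t}\phi_\lambda$ in a finite-dimensional Hilbert space, with $\|\Phi(t)\|=1$ for all real $t$. Then every self-adjoint operator $\hat t$ satisfies*
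$$\int\|(\hat t-t)\Phi(t)\|^2\varpi(t)\,dt\ge\frac{\pi^2}{4(1+\eta)^2}.$$

*Proof.* Take $\varpi=|g|^2$, where $\|g\|_{L^2}=1$ and $\hat g\in C_c^\infty(-\eta,\eta)$. Let $\Phi_j$ be the coordinates of $\Phi$ in an eigenbasis of $\hat t$, with eigenvalues $t_j$. The Fourier transform of $(g\Phi_j)(\cdot+t_j)$ is smooth and supported in $[-1-\eta,1+\eta]$. Plancherel's identity and Wirtinger's inequality give
$$\int(t-t_j)^2|g\Phi_j|^2\ge\frac{\pi^2}{4(1+\eta)^2}\int|g\Phi_j|^2.$$
Sum over $j$. ∎

*Proof of the lower bounds in Theorem 2.2.*

*Step 1: a family of laws.* Fix a Lipschitz density $f_0$ supported in $[-1,1]$, with $\alpha$-quantile $0$, and equal to a constant $f>0$ on some interval $[-r_0,r_0]$. In this proof,
$$\delta=(\ln T/T)^{1/(1+\beta)},\qquad \ell=\ln(1/\delta)\sim\frac{\ln T}{1+\beta}.$$
Let $h$ be the odd function that equals $\min(r/\delta^2,\,1/r-1/r_0)$ on $(0,r_0]$ and vanishes beyond $r_0$. For large $T$,
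$$|rh(r)|\le1,\qquad|h|\le1/\delta,\qquad\operatorname{Lip}(h)\le4/\delta^2,\qquad\int_0^{r_0}h=\ell+O(1).$$

Fix $M$. For $|\theta|\le M/T$, consider the density $f_\theta=f_0+f\sin(\theta h)$. The perturbation tends to $0$ uniformly, and its $\beta$-Hölder seminorm is $O(|\theta|\delta^{-1-\beta})=o(1)$.

The mass of $\mathbb R_-$ under $f_\theta$ is $\alpha-f\theta\ell(1+o(1))$. So the VaR of this law is
$$\xi_\theta=\theta\ell\,(1+o(1)).\tag{5.1}$$
Its ES $\chi_\theta$ is within $O(\xi_\theta^2)=o(1/T)$ of $(1-\alpha)^{-1}\int_0^1rf_\theta(r)\,dr$. Hence
$$\chi_\theta=\chi_0+\frac{fr_0}{2(1-\alpha)}\,\theta+o(1/T).\tag{5.2}$$

*Step 2: random cash flows.* Let $Y$ and $Z$ be uniform on $\{1,\dots,N\}$. For $X^0$ with density $f_0$, set
$$\gamma_0(r)=\arcsin\mathbb E\big[\operatorname{sign}X^0\,\big|\,|X^0|=r\big].$$
This function vanishes on $(0,r_0)$. Independently for each $y$, draw:

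- a size $r_y$ with the law of $|X^0|$;
- a sign $\zeta_y$ with mean $\sin\gamma_y$, where $\gamma_y=\gamma_0(r_y)+\theta h(r_y)$;
- conditionally independent values $\psi(y,z)\in\{-1,1\}$ with mean $\zeta_yr_y$.

The variables $\zeta_yr_y$ have density $f_\theta$. Let $N\to\infty$ with $T$ fixed. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, $F$ converges in sup norm to the distribution function of $f_\theta$. The convergence holds in probability, uniformly in $\theta$.

We may therefore choose $N=N(T)$ so that, with probability $1-o(1)$, the VaR and ES of $\psi$ are within $T^{-2}$ of $\xi_\theta$ and $\chi_\theta$, and $\psi\in\mathcal M_T$. The last property only requires $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends on $f_0$ and $\beta$.

*Step 3: purification.* Condition on $(r_y)$, whose law does not depend on $\theta$. Give each $\zeta_y$ and each $\psi(y,z)$ a hidden qubit, on which it is the observable $S_3$. Start these qubits in the $+1$ eigenvector of $S_1$. Apply $\exp(i\gamma_yS_2^y/2)$ for each $y$, and then $\exp(i\arcsin(r_y)S_3^yS_2^{yz}/2)$ for each $(y,z)$. Measuring all the $S_3$ would now give the law of Step 2.

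On the block $(y,z)$, a query acts as $G_0+G_1\otimes S_3^{yz}$, where
$$G_0=\tfrac12\big(G(1)+G(-1)\big),\qquad G_1=\tfrac12\big(G(1)-G(-1)\big),\qquad\|G_1\|\le1.$$
Run against the hidden qubits, an algorithm has the same output law as on the random cash flow.

Conjugate the whole computation by the preparation above. The initial state no longer depends on $\theta$, the free operations are unchanged, and $S_3^{yz}$ becomes $\nu_y(\theta)\cdot\Sigma^{yz}$, with
$$\Sigma^{yz}=\big(S_3^{yz},\ S_3^yS_1^{yz},\ S_1^yS_1^{yz}\big),\qquad \nu_y(\theta)=\Big(\sqrt{1-r_y^2},\ r_y\cos\gamma_y,\ r_y\sin\gamma_y\Big).$$
The components of $\Sigma^{yz}$ are anticommuting self-adjoint involutions. Hence $(\nu\cdot\Sigma^{yz})^2=|\nu|^2I$ for all $\nu\in\mathbb R^3$. In particular, the query stays unitary if $\nu_y$ is replaced by any unit vector.

*Step 4: bandwidth.* We have $|\nu_y'|=r_yh(r_y)\le1$ and $|\nu_y''|=r_yh(r_y)^2\le1/\delta$. Let $\tilde\nu_y(\theta)$, $\theta\in\mathbb R$, be the uniform motion on a great circle with the same position and velocity at $0$. Its frequencies are $\pm r_yh(r_y)\in[-1,1]$, and $|\nu_y(\theta)-\tilde\nu_y(\theta)|\le\theta^2/\delta$.

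Replace $\nu_y$ by $\tilde\nu_y$ in all $T$ queries, and call $\Phi(t)$ the final state at $\theta=t/T$. Each query is affine in the $\tilde\nu_y$, so $\Phi$ satisfies the assumptions of Lemma 5.1. For $|t|\le M$, $\Phi(t)$ differs from the true final state by at most
$$T\theta^2/\delta\le M^2/(T\delta)=o(1).$$

*Step 5: conclusion.* Let an algorithm on this grid have VaR error at most $R$ on $\mathcal M_T$, and set $\hat t=[T\hat\xi/\ell]_M$. By (5.1) and Steps 2 to 4, uniformly in $|t|\le M$,
$$\big(\mathbb E\|(\hat t-t)\Phi(t)\|^2\big)^{1/2}\le TR/\ell+o(1),$$
where the expectation is over $(r_y)$. For $|t|>M$, the left side is at most $2|t|$. Lemma 5.1 then gives
$$\liminf_{T\to\infty}\Big(\frac{T\,\mathcal R_T^{\rm VaR}}\ell\Big)^2\ge\frac{\pi^2}{4(1+\eta)^2}-4\int_{|t|>M}t^2\varpi(t)\,dt.$$
Letting $M\to\infty$ and then $\eta\to0$ proves the VaR bound.

The same argument, with (5.2) in place of (5.1), gives
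$$\liminf_{T\to\infty} T\,\mathcal R_T^{\rm ES}\ge\frac{\pi fr_0}{4(1-\alpha)}.\qquad∎$$

## 6 Expected Shortfall and General Nested Expectations

We use the adversary theorem of [14] in the following form. Let $\mathcal D_0$ and $\mathcal D_1$ be disjoint sets of cash flows on a grid. Suppose that vectors $\mathbf u_{\psi,i}$ and $\mathbf v_{\psi',i}$, indexed by $i\in\mathcal Y\times\mathcal Z$, satisfy
$$\sum_{i:\psi(i)\ne\psi'(i)}\langle\mathbf u_{\psi,i},\mathbf v_{\psi',i}\rangle=1,\qquad\sum_i\|\mathbf u_{\psi,i}\|^2\le W_0,\qquad\sum_i\|\mathbf v_{\psi',i}\|^2\le W_0$$
for all $\psi\in\mathcal D_1$ and $\psi'\in\mathcal D_0$. Then $O(W_0)$ queries distinguish the two sets with error at most $1/3$. The implied constant is absolute.

**Lemma 6.1.** *Let $g(x)-g(x')=(x-x')\langle u_x,v_{x'}\rangle$ for vectors $u_x,v_{x'}$ in a real Hilbert space. Let $\mathcal D$ be a set of cash flows on a grid, each satisfying*
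$$\mathbb E\big[(1+\psi^2)(\|u_X\|^2+\|v_X\|^2)\big]\le W.$$
*Then $T$ queries estimate $\mathbb E[g(X)]$ on $\mathcal D$ with root mean square error $O(W/T)$. The implied constant is absolute.*

*Proof.* Write $\mathcal I(\psi)=\mathbb E[g(X)]$. Then
$$\mathcal I(\psi)-\mathcal I(\psi')=\sum_{y,z}p_yq_z\Big\langle\binom{\psi(y,z)}1\otimes u_{\Psi(y)},\ \binom1{-\psi'(y,z)}\otimes v_{\Psi'(y)}\Big\rangle,$$
and the terms with $\psi(y,z)=\psi'(y,z)$ vanish. In particular, $\mathcal I(\mathcal D)$ lies in a known interval of length $W$.

To distinguish $\mathcal I\ge c+\Delta$ from $\mathcal I\le c-\Delta$, multiply these vectors by $\sqrt{p_yq_z}$ and tensor them with $t\mapsto e^{-t|\mathcal I-c|}\in L^2(\mathbb R_+)$. The new factors have inner product $1/(\mathcal I(\psi)-\mathcal I(\psi'))$ and squared norms at most $1/(2\Delta)$. So the test costs $O(W/\Delta)$ queries.

At stage $k<L$, we hold an interval of length $W_k=(2/3)^kW$. Test at its midpoint with $\Delta=W_k/6$, and discard the outer third that the answer excludes. A majority over $O(L-k)$ repetitions makes a wrong discard have probability at most $4^{k-L}$.

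If the first mistake occurs at stage $k$, the final error is at most $W_k$. The mean square error is thus at most $W_L^2\sum_{j\ge0}(9/16)^j$. The cost is $O((3/2)^L)$, and we take the largest $L$ that the budget allows. ∎

### 6.1 Expected Shortfall

*Proof of the ES upper bound in Theorem 2.2.* With $T/2$ queries, Proposition 4.2 gives a bounded $\xi$ such that $\|\xi-\xi_\star\|_4\le C\ln T/T$. By Assumption 2.1(ii),
$$0\le V(\xi)-\chi_\star=\frac1{1-\alpha}\int_{\xi_\star}^\xi(F-\alpha)\le C\big(|\xi-\xi_\star|^2+1/T\big).$$
It remains to estimate $\mathbb E[(X-\xi)^+]$.

Let $\rho(x)=((x-\xi)^2+T^{-2})^{1/2}$ and $g(x)=(x-\xi+\rho(x))/2$. Then $g$ is within $1/T$ of $(x-\xi)^+$, and
$$\frac{\rho(x)-\rho(x')}{x-x'}=\int_0^\infty\big((x-\xi)+(x'-\xi)\big)e^{-t\rho(x)}e^{-t\rho(x')}\,dt.$$
This is the inner product in $L^2(\mathbb R_+;\mathbb R^2)$ of
$$e^{-t\rho(x)}\big(t^{3/8}(x-\xi),\ t^{-3/8}\big)\quad\text{and}\quad e^{-t\rho(x')}\big(t^{-3/8},\ t^{3/8}(x'-\xi)\big).$$
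Adding one coordinate for the linear part of $g$, we obtain a factorization with
$$\|u_x\|^2+\|v_x\|^2\le C\big(\rho(x)^{1/4}+\rho(x)^{-1/4}\big).$$

Let $\mathcal D=\{\psi\in\mathcal M_T:|\xi_\star-\xi|\le T^{-1/4}\}$. On $\mathcal D$, we have $\mathbb P(\rho(X)\le r)\le C(r+T^{-1/4})$ for $r\le1$. As $\rho\ge1/T$, it follows that $\mathbb E[\rho(X)^{-1/4}]\le C$. Also, $\mathbb E[1+\psi^2|Y]\le2+X^2$, $\mathbb E|X|^3\le\Lambda$, and $X$ is bounded on $\{\rho(X)\le1\}$. Hence Lemma 6.1 applies with $W\le C$.

Project the resulting estimate of $V(\xi)$ on the known range of $\chi_\star$. The event $\psi\notin\mathcal D$ has probability $O(T^{-3}\ln^4T)$, so the total error is $O(1/T)$. ∎

### 6.2 General Functionals

Let $\mathcal P$ be a nonempty, convex, weakly compact set of laws on $[-\frac12,\frac12]$. Let $\Theta:\mathcal P\to\mathbb R$ be affine and weakly continuous. One example is $\mu(\varphi)=\int\varphi\,d\mu$ for continuous $\varphi$. Another is a loss probability, when the laws in $\mathcal P$ have uniformly bounded densities.

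Call $(\psi,\mu)$ *$\tau$-admissible* if $|\psi|\le1$, $\mu\in\mathcal P$, and the law of $X$ is within 1-Wasserstein distance $\tau$ of $\mu$. With $T$ queries, the optimal error is
$$\mathcal R_T(\Theta)=\lim_{\tau\downarrow0}\ \sup_{\text{grids}}\ \inf_{\text{algorithms}}\ \sup_{(\psi,\mu)\ \tau\text{-admissible}}\|\hat\Theta-\Theta(\mu)\|_2.$$

For a real polynomial $g$, let $g^{[1]}(x,x')=(g(x)-g(x'))/(x-x')$, which is again a polynomial. Let $\|g\|_\mu$ be the trace norm of the integral operator on $L^2(\mu)$ with kernel $g^{[1]}$.

**Theorem 6.2.** *For all such $\mathcal P$ and $\Theta$ and all $T\ge1$, with absolute implied constants,*

$$\boxed{\mathcal R_T(\Theta)\asymp\mathcal K_T:=\inf_{g\text{ polynomial}}\Big\{\sup_{\mu\in\mathcal P}|\Theta(\mu)-\mu(g)|+\frac1T\sup_{\mu\in\mathcal P}\|g\|_\mu\Big\}.}$$

*Proof. Step 1: upper bound.* Write $g^{[1]}(x,x')=\mathsf m(x)^\top\Gamma\,\mathsf m(x')$, where $\mathsf m$ is a vector of monomials and $\Gamma$ is symmetric. With $M_\mu=\mu(\mathsf m\mathsf m^\top)$,
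$$\|g\|_\mu=\|M_\mu^{1/2}\Gamma M_\mu^{1/2}\|_{\rm tr}=\inf\big\{\operatorname{tr}((\Gamma_++\Gamma_-)M_\mu):\ \Gamma=\Gamma_+-\Gamma_-,\ \Gamma_\pm\succeq0\big\}.\tag{6.1}$$
In the last equality, "$\le$" is the triangle inequality. For "$\ge$", take the positive and negative parts of $M^{1/2}\Gamma M^{1/2}$ with $M=M_\mu+\eta I$, and let $\eta\downarrow0$. Thus $\|g\|_\mu$ is continuous, concave, monotone and positively homogeneous in the measure $\mu$.

By Ky Fan's minimax theorem, for each $\eta>0$ a single pair $\Gamma_\pm$ makes the trace in (6.1) at most $\sup_{\mathcal P}\|g\|_\mu+\eta$ on all of $\mathcal P$. Apply Lemma 6.1 with
$$u_x=\big(\Gamma_+^{1/2}\mathsf m(x),\ \Gamma_-^{1/2}\mathsf m(x)\big),\qquad v_x=\big(\Gamma_+^{1/2}\mathsf m(x),\ -\Gamma_-^{1/2}\mathsf m(x)\big).$$
Polynomials are Lipschitz on $[-1,1]$, so replacing $\mu$ by the law of $X$ changes their integrals by $O(\tau)$. Letting $\tau\downarrow0$ and then $\eta\downarrow0$ gives $\mathcal R_T(\Theta)=O(\mathcal K_T)$.

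*Step 2: a hard pair.* Set
$$\Omega(g;\mu,\nu)=\Theta(\mu)-\Theta(\nu)-(\mu-\nu)(g)+\frac1T\|g\|_{(\mu+\nu)/2}.$$
Fix $g$ and let $s=\sup_{\mu,\nu}\Omega$. Taking $\mu=\nu$ shows that $\sup_\mu\|g\|_\mu\le Ts$. The oscillation of $\Theta(\mu)-\mu(g)$ over $\mathcal P$ is at most $s$. Adding a constant to $g$, we get $\mathcal K_T\le3s/2$.

The function $\Omega$ is convex in $g$, and concave and continuous in $(\mu,\nu)$. By the minimax theorem, some pair $(\mu,\nu)$ satisfies $\Omega\ge\frac23\mathcal K_T$ for all $g$. Taking $g=0$, and then rescaling $g$, we find
$$\Theta(\mu)-\Theta(\nu)\ge\tfrac23\mathcal K_T,\qquad|(\mu-\nu)(g)|\le\tfrac1T\|g\|_{\mu_0}\le\tfrac2T\|g\|_{\mu_t}.\tag{6.2}$$
Here $\mu_t=(\frac12+t)\mu+(\frac12-t)\nu$ and $0\le t\le\frac14$, so that $\mu_0\le2\mu_t$.

*Step 3: a trace norm bound for algorithms.* On the uniform grid of Section 5, draw independent $x_y\sim\mu_t$, and then independent signs $\psi(y,z)$ with means $x_y$. Purify the signs as in Section 5. On the block $(y,z)$, a query becomes
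$$G_0+G_1\otimes\Big(\sqrt{1-x_y^2}\,S_3^{yz}+x_yS_1^{yz}\Big).$$

Fix an event for the output, with projection $\Pi$, and let $\phi_{\mathbf x}$ be the final state given $\mathbf x=(x_y)$. The probability $\mathsf p(\mathbf x)=\langle\phi_{\mathbf x},\Pi\phi_{\mathbf x}\rangle$ is a polynomial in $\mathbf x$, since it averages over $\psi$ with polynomial weights. Let $g_y(x_y)$ be its expectation over the other coordinates. We claim that
$$\sum_y\|g_y\|_{\mu_t}\le4T.\tag{6.3}$$

Let $\mathbf x$ and $\mathbf x'$ differ only at $y$, where they equal $x$ and $x'$. Then
$$\mathsf p(\mathbf x)-\mathsf p(\mathbf x')=D(\mathbf x,\mathbf x')-\overline{D(\mathbf x',\mathbf x)},\qquad D(\mathbf x,\mathbf x')=\langle\Pi\phi_{\mathbf x},\phi_{\mathbf x}-\phi_{\mathbf x'}\rangle.$$
Changing the queries $O^j$ one at a time gives
$$D(\mathbf x,\mathbf x')=\sum_{j=1}^T\big\langle b^j_{\mathbf x},(O^j_{\mathbf x}-O^j_{\mathbf x'})\phi^j_{\mathbf x'}\big\rangle.$$
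Here $\phi^j_{\mathbf x'}$ is the state before query $j$, and $b^j_{\mathbf x}$ is $\Pi\phi_{\mathbf x}$ run backwards to just after that query. Both have norm at most $1$.

Let $P_y$ be the projection on scenario $y$. For contractions $A_1,A_2$ that do not depend on $\mathbf x$ or $\mathbf x'$,
$$\frac{O^j_{\mathbf x}-O^j_{\mathbf x'}}{x-x'}=P_y\big(A_1+k(x,x')A_2\big)P_y,$$
where $k=\sum c_{il}x^ix'^l$ is the divided difference of $\sqrt{1-x^2}$. Since $\sum|c_{il}|2^{-i-l}=1/\sqrt3$, multiplying a kernel on $[-\frac12,\frac12]^2$ by $k$ does not increase its trace norm.

A kernel $\langle u(x),v(x')\rangle$ has trace norm at most $\|u\|_{L^2(\mu_t)}\|v\|_{L^2(\mu_t)}$. Averaging over the other coordinates, and extending to $x=x'$ by continuity, we obtain
$$\|g_y\|_{\mu_t}\le4\sum_{j=1}^T\big(\mathbb E\|P_yb^j_{\mathbf x}\|^2\big)^{1/2}\big(\mathbb E\|P_y\phi^j_{\mathbf x}\|^2\big)^{1/2}.$$
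The Cauchy–Schwarz inequality in $y$ proves (6.3).

*Step 4: lower bound.* By (6.2) and (6.3),
$$\Big|\frac d{dt}\mathbb E[\mathsf p(\mathbf x)]\Big|=\Big|\sum_y(\mu-\nu)(g_y)\Big|\le8.$$
So the output laws at $t=0$ and $t=1/16$ are within $1/2$ in total variation, while the two targets differ by at least $\mathcal K_T/24$. For one of these values of $t$, the error is at least $\mathcal K_T/48$ with probability at least $1/4$.

On a large enough grid, $(\psi,\mu_t)$ is $\tau$-admissible with probability at least $7/8$. Hence $\mathcal R_T(\Theta)\ge\mathcal K_T/(48\sqrt8)$. ∎

A function $\varphi$ on $[-\frac12,\frac12]$ is *operator Lipschitz* if $\|\varphi(H)-\varphi(H')\|\le c\|H-H'\|$ for some $c$ and all Hermitian matrices $H,H'$ with spectra in that interval.

**Corollary 6.3.** *Let $\mathcal P$ consist of all laws on $[-\frac12,\frac12]$, and let $\Theta(\mu)=\mu(\varphi)$ with $\varphi$ continuous. Then $\mathcal R_T(\Theta)=O(1/T)$ if and only if $\varphi$ is operator Lipschitz.*

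*Proof.* The factorization in Step 1 bounds the Schur multiplier norm of $g^{[1]}$ by $\sup_\mu\|g\|_\mu$. Applying the multiplier to the constant kernel gives the reverse bound. This norm is equivalent to the operator Lipschitz constant of $g$ [1].

So $\mathcal K_T=O(1/T)$ exactly when $\varphi$ is a uniform limit of polynomials with bounded operator Lipschitz constants. Any such limit is operator Lipschitz.

Conversely, passing to $\varphi((1-\eta)\,\cdot)$ and mollifying at a scale below $\eta/2$ do not increase the constant. The resulting smooth function is a limit of polynomials in the $C^2$ norm, which controls the operator Lipschitz constant [1]. ∎

## 7 Financial Case Study: Swap

The swap of [8] has cash flow
$$\psi(y,z)=\sum_{i=2}^dc_i\Big(y\prod_{j<i}z_j-1\Big),\qquad c_i>0,$$
where $Y,Z_1,\dots,Z_{d-1}$ are independent lognormal variables with mean $1$. The loss $X=(Y-1)\sum_ic_i$ increases with $Y$. Its VaR is therefore unchanged if $Y$ is capped at a level $\bar y$ above its $\alpha$-quantile.

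After capping, the loss is bounded and has a smooth positive density near the VaR. The conditional variance is at most $\sigma^2=\bar y^2\operatorname{Var}\psi(1,Z)$. Replacing each $Z_j$ by its conditional expectation on a finite partition preserves $\Psi$ and does not increase this variance.

With a fine discretization of $Y$, Assumption 2.1 thus holds with $\beta=1$. Treating the swap as a black box, the algorithm of Section 4 reaches error $\varepsilon$ with at most $(\frac\pi4+o(1))\,\sigma\varepsilon^{-1}|\ln\varepsilon|$ queries.

## 8 Conclusion

In the quantum query model, under Assumption 2.1 with $\Lambda\ge\Lambda_0$, the optimal worst-case costs of a root mean square error $\varepsilon$ satisfy

$$\boxed{\mathrm{Cost}^{\rm ES}\asymp\varepsilon^{-1}\ \ll\ \mathrm{Cost}^{\rm VaR}\sim\frac{\pi\sigma}{2(1+\beta)}\,\varepsilon^{-1}|\ln\varepsilon|.}$$

Both are below the order $\varepsilon^{-2}$ of classical Monte Carlo, even without nesting. The discontinuity of the VaR gradient costs exactly one logarithm, and no quantum algorithm can lower its coefficient.
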